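# Certified Accelerated SVRG for Minimizing Finite Sums: Optimal Rates at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduction methods for an average of $n$ smooth convex functions are usually analyzed in expectation. Lowering their failure probability to $\delta$ by repetition multiplies their cost by $\log(1/\delta)$. We present a method that verifies each of its stages using component gradients only. With probability $1-\delta$, after a doubly logarithmic number of initial passes, its error after $s$ passes is

$$O\left(\frac{LR^2}{ns^2}\min\left\{n,\ 1+\frac{\log(1/\delta)}{s}\right\}\right),$$

where $L$ is the smoothness constant and $R$ is the initial distance to a solution. The method needs neither $\delta$, $s$ nor $R$. We prove a matching lower bound for all randomized algorithms, and give corresponding upper and lower bounds for strongly convex problems.

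## 1 Introduction

This paper studies the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

which includes least squares and logistic regression with one component per training example. Complexity means the number of component gradient evaluations. We are given a starting point $x_0$.

**Assumption 1.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient in the Euclidean norm. The function $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.

In Section 5 and part of Section 6 we add a second assumption.

**Assumption 2.** The average $f$ is $\mu$-strongly convex for some $\mu>0$.

For an accuracy $\epsilon\le LR^2$ and a failure probability $\delta\in(0,1)$, we write

$$K=LR^2/\epsilon,\qquad\kappa=L/\mu,\qquad\ell=\log(1/\delta).$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

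Nitanda [1] combined SVRG [2] with the linear coupling form [3] of accelerated gradient descent (AGD). The resulting method, AMSVRG, reaches expected error $\epsilon$ with complexity $O((n+\min\{K,n\sqrt K\})\log(1/\epsilon))$. Catalyst [4], Katyusha [5] and Varag [6] attain $n+\sqrt{nK}$ up to logarithmic factors. The best bound we know is $O(n\log\log n+\sqrt{nK})$, attained by VRADA [7] and RECAPP [8]; see [9] for a recent account. Woodworth and Srebro [10] proved lower bounds of $\Omega(n+\sqrt{nK})$ for randomized methods and $\Omega(n\sqrt K)$ for deterministic ones.

The gain of $\sqrt n$ over AGD therefore requires randomness, and one may ask how reliably it can be obtained. Keeping the best of several independent runs multiplies the complexity by $\ell$. The more refined procedure of [11] also has an overhead proportional to $\ell$. For $\ell\ge\sqrt n$, these bounds are no better than that of AGD.

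We determine the optimal dependence on $\delta$. Our method, when stopped by a rule that uses $R$ and $\epsilon$, **always** returns an $\epsilon$-accurate point. For every $\delta$, with probability $1-\delta$ its complexity is

$$O\left(\min\left\{n\sqrt K,\ \ n\log\log\frac{8\min\{n,K\}}{\delta}+\sqrt{nK}+(n^2K\ell)^{1/3}\right\}\right).\tag{2}$$

If $\delta$ is known in advance, it can be removed from the double logarithm. We also show that no randomized algorithm improves on (2), apart from the additive doubly logarithmic term.

For constant $\delta$, (2) recovers the best bound in expectation. Its leading term remains $\sqrt{nK}$ for all $\delta\ge\exp(-\sqrt{K/n})$, and afterwards grows only as the cube root of $\ell$. For example, when $K=n^2$ and $\ell=\sqrt n$, our complexity is $O(n^{3/2})$, whereas AGD and repeated VRADA both give $O(n^2)$. To our knowledge, both the upper and the lower bound are new in their dependence on $\delta$.

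The rates are conveniently expressed through

$$M_{s,\delta}=\max\left\{1,\ \frac{ns}{s+\ell}\right\}.$$

At confidence $1-\delta$, making $s$ passes over the data is worth $s$ steps of AGD with $L$ replaced by $L/M_{s,\delta}$.

Sections 2 and 3 develop a verifiable accelerated step and a trimmed SVRG direction. Section 4 combines them and proves (2). Section 5 treats strongly convex problems, and Section 6 gives the lower bounds.

## 2 Accelerated Gradient Descent

A *state* is a triple $(y,z,A)$ with $y,z\in\mathbb R^d$ and $A>0$. Its potential is

$$\Phi(y,z,A)=A\,(f(y)-f(x_*))+\tfrac12\|z-x_*\|^2.$$

Given a state and a step parameter $M\ge1$, put

$$a=\sqrt{\frac{MA}{L}},\qquad x(u)=\frac{Ay+au}{A+a},\qquad g_i(u)=(A+a)f_i(x(u)),\qquad g=\frac1n\sum_ig_i.\tag{3}$$

The change of variables is that of contracting proximal methods [12], and the choice of $a$ follows [7]. We have $x(y)=y$ and $\nabla g_i(u)=a\nabla f_i(x(u))$. Each $g_i$ is convex and $M$-smooth, because $La^2/(A+a)\le M$.

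The *AGD step* uses $M=1$, sets $z^+=z-\nabla g(z)$, and moves to $(x(z^+),z^+,A+a)$. By convexity and smoothness,

$$Af(y)+af(x_*)\ge g(x_*)\ge g(z)+\langle\nabla g(z),x_*-z\rangle\ge g(z^+)+\tfrac12\|z^+-x_*\|^2-\tfrac12\|z-x_*\|^2.$$

Hence this step does not increase $\Phi$.

For larger $M$ we propose a step and then test it, in the spirit of Monteiro and Svaiter [13]. Our test linearizes each component at its own point, as in the lower models of MISO [14].

**Lemma 1.** *Under Assumption 1, let $\bar u,w_1,\dots,w_n$ be arbitrary points. Put $p_i=\nabla g_i(w_i)$, $\bar p=\frac1n\sum_ip_i$, and*

$$
\begin{aligned}
\mathcal T={}&\frac1{2Mn}\sum_i\|p_i-\nabla g_i(y)\|^2+\frac12\|\bar u-z\|^2\\
&-\frac1n\sum_i\langle p_i-\nabla g_i(\bar u),w_i-\bar u\rangle-\frac12\|\bar p+\bar u-z\|^2.
\end{aligned}\tag{4}
$$

*Then $\Phi(x(\bar u),\,z-\bar p,\,A+a)\le\Phi(y,z,A)-\mathcal T$.*

*Proof.* Write $x_i=x(w_i)$. Smoothness and convexity give [15, Theorem 2.1.5]

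$$f_i(y)\ge f_i(x_i)+\langle\nabla f_i(x_i),y-x_i\rangle+\tfrac1{2L}\|\nabla f_i(x_i)-\nabla f_i(y)\|^2,$$

$$f_i(x_*)\ge f_i(x_i)+\langle\nabla f_i(x_i),x_*-x_i\rangle.$$

Add these with weights $A$ and $a$. Since $A/(La^2)=1/M$,

$$Af_i(y)+af_i(x_*)\ge g_i(w_i)+\langle p_i,x_*-w_i\rangle+\tfrac1{2M}\|p_i-\nabla g_i(y)\|^2.$$

Convexity of $g_i$ at $\bar u$ bounds the first two terms on the right from below by

$$g_i(\bar u)+\langle p_i,x_*-\bar u\rangle-\langle p_i-\nabla g_i(\bar u),w_i-\bar u\rangle.$$

Now average over $i$ and use the identity

$$2\langle\bar p,x_*-\bar u\rangle=\|z-\bar p-x_*\|^2-\|z-x_*\|^2+\|\bar u-z\|^2-\|\bar p+\bar u-z\|^2.\qquad\square$$

The number $\mathcal T$ can be computed from $3n$ component gradients. It involves neither $x_*$ nor function values.

## 3 Trimmed Stochastic Variance Reduction Gradient

Fix an integer *level* $\lambda\in[1,n]$ and let $M=n/\lambda$. To find points with $\mathcal T\ge0$, we approximately minimize

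$$G(u)=g(u)+\tfrac12\|u-z\|^2.$$

Let $u_*$ be the minimizer of $G$, so that $\nabla g(u_*)=z-u_*$. The following quantities are used only in the analysis:

$$r^2=\|z-u_*\|^2+\frac1{Mn}\sum_i\|\nabla g_i(y)-\nabla g_i(u_*)\|^2,$$

$$S(u)=\langle\nabla G(u),u-u_*\rangle\ge\|u-u_*\|^2.$$

SVRG with snapshot $y$ uses the control variates $\nabla g_i(y)$. They give a small variance, but a few of them may be too inaccurate for exponential concentration. We borrow the idea of trimming from robust mean estimation [16].

Let $J$ consist of $\lambda$ indices with the largest values of $\|\nabla g_i(y)-\nabla g_i(z)\|$. Define

$$h_i=\begin{cases}\nabla g_i(z),&i\in J,\\ \nabla g_i(y),&i\notin J,\end{cases}\qquad v_i(u)=\nabla g_i(u)-h_i+\frac1n\sum_jh_j+u-z.\tag{5}$$

This direction has both a small variance and a bounded range. The proof is in Supplement A.

**Lemma 2.** *Under Assumption 1, a uniformly random index $i$ satisfies*

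$$\mathbb E_iv_i(u)=\nabla G(u),\qquad\mathbb E_i\|v_i(u)\|^2\le4MS(u)+2Mr^2.$$

*If $\|u-u_*\|\le2r$, then $\|v_i(u)\|\le8Mr$ for every $i$.*

## 4 Algorithms

We call our method *Certified Accelerated SVRG (CASVRG)*. Algorithm 1 describes one stage, which makes two random passes. In the first, each iteration draws a component. In the second, each component draws one of the iterates.

Averaging linearizations along a trajectory is a classical way to certify accuracy [17]. Here the full average would cost $n^2$ gradients. The second pass estimates it with $n$ gradients, and the estimate remains a valid lower model because every component appears exactly once.

> **Algorithm 1** $(y,z,A,\lambda)$
>
> 1. If $\lambda>n$, return the result of the AGD step and report *success*.
> 2. Set $M\leftarrow n/\lambda$, $\eta\leftarrow64/n$ and $u_0\leftarrow z$. Form (3) and (5).
> 3. For $t=0,\dots,n-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$ and set $u_{t+1}\leftarrow u_t-\eta v_{i_t}(u_t)$.
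> 4. Set $\bar u\leftarrow\frac1n\sum_{t<n}u_t$. For each $i$, draw $w_i$ uniformly from the list $u_0,\dots,u_{n-1}$.
> 5. Compute (4). If $\mathcal T\ge0$, return $(x(\bar u),z-\bar p,A+a)$ and report *success*.
> 6. Otherwise return the result of the AGD step from $(y,z,A)$ and report *failure*.

All draws are independent. If gradients are stored, a stage evaluates at most $6n$ of them.

### 4.1 Analysis of a single stage

The central property of Algorithm 1 is that shortening the step makes failure exponentially unlikely, at no additional cost per stage.

**Lemma 3.** *Under Assumption 1, Algorithm 1 never increases $\Phi$. There are absolute constants $c_0,C_0>0$ such that, for every input, it reports failure with probability at most $C_0e^{-c_0\lambda}$.*

We need one lemma for each pass. Both assume $\lambda\le n$ and $r>0$, and they are proved in Supplements B and C. Put

$$\bar S=\frac1n\sum_{t<n}S(u_t),\qquad\Gamma=\frac1n\sum_{t<n}\nabla G(u_t).$$

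**Lemma 4 (First pass).** *With probability at least $1-Ce^{-c\lambda}$,*

$$\max_{t\le n}\|u_t-u_*\|\le2r,\qquad\bar S\le\frac{r^2}{16},\qquad\|\Gamma\|\le\frac r5.\tag{6}$$

**Lemma 5 (Second pass).** *Let*

$$Y_i=\tfrac1{2M}\|p_i-\nabla g_i(u_*)\|^2+\langle p_i-\nabla g_i(\bar u),w_i-\bar u\rangle.$$

*Conditioned on any trajectory satisfying (6), with probability at least $1-Ce^{-c\lambda}$,*

$$\|\bar p+\bar u-z\|\le\frac{3r}{10},\qquad\frac1n\sum_iY_i\le\frac{3r^2}{20}.\tag{7}$$

*Proof of Lemma 3.* The first claim follows from Lemma 1 and the analysis of the AGD step. For the second we may assume $\lambda\le n$.

If $r=0$, then $z=u_*$ and Lemma 2 gives $u_t=z$ for all $t$. In this case $\bar p=0$ and $\mathcal T=0$, so the stage succeeds.

Let $r>0$, and suppose that (6) and (7) hold. Apply $\|\alpha+\beta\|^2\ge\frac12\|\alpha\|^2-\|\beta\|^2$ to the two positive terms of (4), inserting $\nabla g_i(u_*)$ and $u_*$ respectively. This gives

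$$\mathcal T\ge\frac{r^2}4-\frac12\|\bar u-u_*\|^2-\frac1n\sum_iY_i-\frac12\|\bar p+\bar u-z\|^2.$$

Jensen's inequality gives $\|\bar u-u_*\|^2\le\bar S$. Therefore

$$\mathcal T\ge r^2\left(\frac14-\frac1{32}-\frac3{20}-\frac9{200}\right)>0.$$

A union bound over Lemmas 4 and 5 finishes the proof. $\square$

### 4.2 Multi-Stage Scheme

We choose the level by doubling and halving, as in Nesterov's adaptive line search [18].

> **Algorithm 2** $(x_0,\lambda_1)$, where $\lambda_1$ is a power of two, by default $1$
>
> Set $(y_0,z_0,A_0)\leftarrow(x_0,x_0,1/L)$. For $s=1,2,\dots$:
>
> 1. Set $(y_s,z_s,A_s)\leftarrow$ Algorithm 1 $(y_{s-1},z_{s-1},A_{s-1},\lambda_s)$.
> 2. After a success, set $\lambda_{s+1}\leftarrow\max\{1,\lambda_s/2\}$. After a failure, set $\lambda_{s+1}\leftarrow2\lambda_s$.

Let $M_j$ be the parameter of the step actually taken at stage $j$. We always have $M_j\ge1$, and $M_j\ge n/\lambda_j$ after a success.

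We will use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma 6.** *Suppose $\lambda_1\le2(1+\ell)$. With probability at least $1-\delta$, the following holds for all $s\ge C\log(2+\ell/\lambda_1)$ simultaneously: at least $s/8$ of the first $s$ stages have $M_j\ge cM_{s,\delta}$.*

*Proof.* Let $F_s$ be the sum of $\lambda_j$ over the failed stages $j\le s$. By Lemma 3,

$$\mathbb E\left[e^{c_0(F_s-F_{s-1})}\mid\text{past}\right]\le1+C_0.$$

Hence $e^{c_0F_s}(1+C_0)^{-s}$ is a supermartingale. With probability at least $1-\delta$, we thus have $F_s\le C(s+\ell)$ for all $s$. We work on this event.

Let $\mathcal S$ be the set of successful stages up to $s$. The update rule gives

$$1\le\lambda_{s+1}=\lambda_1+F_s-\frac12\sum_{j\in\mathcal S,\ \lambda_j>1}\lambda_j.$$

Consequently both $\lambda_{s+1}$ and $\sum_{j\in\mathcal S}\lambda_j$ are at most

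$$s+2\lambda_1+2F_s\le\Lambda:=C_1(s+\ell),$$

for an absolute constant $C_1$.

The number of failures exceeds the number of successes by at most

$$\log_2(\lambda_{s+1}/\lambda_1)\le\log_2\big(C_1(s+\ell/\lambda_1)\big).$$

This is at most $s/2$ in the stated range of $s$, so $|\mathcal S|\ge s/4$.

At most $s/8$ successful stages can have $\lambda_j>8\Lambda/s$. Each of the others has $M_j\ge\max\{1,ns/(8\Lambda)\}\ge cM_{s,\delta}$. $\square$

We now turn this count into a rate. The initial potential is at most $R^2$, because $f(x_0)-f(x_*)\le LR^2/2$. By Lemma 3, every run satisfies

$$f(y_s)-f(x_*)\le R^2/A_s.\tag{8}$$

Put $B_s=LA_s$. Then $B_0=1$ and $B_j=B_{j-1}+\sqrt{M_jB_{j-1}}$. Replacing $M_j$ by $\min\{M_j,B_{j-1}\}$ can only decrease $B_j$, and so

$$\sqrt{B_j}-\sqrt{B_{j-1}}\ge\tfrac13\sqrt{\min\{M_j,B_{j-1}\}}.\tag{9}$$

In particular, $B_s\ge s^2/9$ on every run.

Next work on the event of Lemma 6. Fix $m\in[1,n]$ and $s$ in the range of that lemma. Put $m_*=\min\{m,cM_{s,\delta}\}$, and call a stage *good* if $M_j\ge m_*$. At least $s/8$ of the first $s$ stages are good.

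A good stage satisfies $B_j/m_*\ge\sqrt{B_{j-1}/m_*}$, and initially $B_0/m_*\ge1/m$. After $\lceil\log_2\log_2(2m)\rceil$ good stages we therefore have $B_j\ge m_*/2$. By (9), each later good stage adds at least $\frac13\sqrt{m_*/2}$ to $\sqrt{B_j}$. It follows that

$$B_s\ge cs^2\min\{m,M_{s,\delta}\}\quad\text{whenever}\quad s\ge C\big(\log\log(8m)+\log(2+\ell/\lambda_1)\big).\tag{10}$$

Taking $m=n$ gives an error bound at every such stage.

For the complexity, take $m=\min\{n,K\}$ and use $M_{s,\delta}\ge\frac n2\min\{1,s/\ell\}$. Then $B_s\ge K$ as soon as $s$ lies in the range of (10) and

$$s\ge C\left(1+\sqrt{K/n}+(K\ell/n)^{1/3}\right).$$

We also have $B_s\ge K$ on every run once $s\ge3\sqrt K$. Since a stage costs at most $6n$ gradients, we have proved our main theorem.

**Theorem 1.** *Run Algorithm 2 with $\lambda_1=1$ under Assumption 1.*

*(a) Every run satisfies $f(y_s)-f(x_*)\le R^2/A_s\le9LR^2/s^2$ for all $s\ge1$.*

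*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $s\ge C\log\log(8n/\delta)$ satisfy*

$$f(y_s)-f(x_*)\le\frac{CLR^2}{M_{s,\delta}\,s^2}=\frac{CLR^2}{ns^2}\min\left\{n,\ 1+\frac\ell s\right\}.$$

*(c) If the method is stopped when $A_s\ge R^2/\epsilon$, its output is always $\epsilon$-accurate. For every $\delta\in(0,1)$, its complexity is bounded by (2) with probability at least $1-\delta$.*

*If instead $\lambda_1\in[1+\ell,2(1+\ell)]$ for a given $\delta$, the same statements hold for that $\delta$, with $\delta$ deleted from the double logarithms.*

Letting $\delta\downarrow0$ in (b) shows that $\limsup_s ns^2(f(y_s)-f(x_*))\le CLR^2$ almost surely. Integrating the tail bound in (c), and using $(n^2K)^{1/3}\le n+\sqrt{nK}$, gives expected complexity $O(n\log\log(8n)+\sqrt{nK})$.

## 5 Restart Scheme

Under Assumption 2 we modify Algorithm 2 in two places. We start with $A_0=1/\mu$. After any stage that ends with $\mu A\ge4$, we reset $z\leftarrow y$ and $A\leftarrow1/\mu$, leaving the level unchanged. Lemma 6 still applies, because Lemma 3 holds for every input.

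Let $\Delta$ be the objective gap at the start or at a reset. Strong convexity gives $\Phi\le2\Delta/\mu$ at that moment. Until the next reset, the gap is therefore at most $2\Delta/(\mu A)$. This is at most $2\Delta(\mu A)^{-1/2}$ throughout, and at most $\Delta(\mu A)^{-1/2}$ when the next reset is triggered.

Every stage begins with $\mu A<4$, so it multiplies $A$ by

$$1+\sqrt{M_j/(LA)}\ge1+\tfrac12\sqrt{M_j/\kappa}.$$

With $\Delta_0=f(x_0)-f(x_*)$, every run thus satisfies

$$f(y_s)-f(x_*)\le2\Delta_0\prod_{j\le s}\left(1+\tfrac12\sqrt{M_j/\kappa}\right)^{-1/2}.$$

Lemma 6 and the inequality $1+ct\ge(1+t)^c$, valid for $0<c\le1$ and $t\ge0$, give the next result.

**Theorem 2.** *Under Assumptions 1 and 2, run the restarted method with $\lambda_1\le2(1+\ell)$. With probability at least $1-\delta$, all $s\ge C\log(2+\ell/\lambda_1)$ satisfy*

$$f(y_s)-f(x_*)\le2\Delta_0\left(1+\sqrt{M_{s,\delta}/\kappa}\right)^{-cs}.$$

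For $\ell\le s$ this is the rate known in expectation [7], including the faster decay for $n\gg\kappa$ found in [19].

For $\epsilon\le\Delta_0$, put $E=\log(2\Delta_0/\epsilon)$. Since $\log(1+t)\ge\frac12\min\{1,t\}$, Theorem 2 gives the complexity

$$O\left(n\log(2+\ell/\lambda_1)+(n+\sqrt{n\kappa})E+(n^2\kappa E^2\ell)^{1/3}\right).$$

The product bound also gives $O(n\sqrt\kappa\,E)$ on every run. Table 1 summarizes the comparison.

**Table 1.** Complexity for accuracy $\epsilon$ with probability $1-\delta$, up to constants, for a given $\delta\le1/e$. Logarithms are taken to be at least one.

| Convexity | Algorithm | Complexity |
|---|---|---|
| General | AGD | $n\sqrt K$ |
| | AMSVRG, repeated | $(n+\min\{K,n\sqrt K\})\,\ell\log K$ |
| | VRADA or RECAPP, repeated | $(n\log\log n+\sqrt{nK})\,\ell$ |
| | **CASVRG** | $\min\{n\sqrt K,\ n\log\log n+\sqrt{nK}+(n^2K\ell)^{1/3}\}$ |
| Strong | AGD | $n\sqrt\kappa\,E$ |
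| | Katyusha with Markov's inequality | $(n+\sqrt{n\kappa})(E+\ell)$ |
| | **CASVRG** | $\min\{n\sqrt\kappa\,E,\ (n+\sqrt{n\kappa})E+(n^2\kappa E^2\ell)^{1/3}\}$ |

## 6 Lower Bounds

We now allow any randomized algorithm that adaptively chooses pairs $(i,x)$, receives $f_i(x)$ and $\nabla f_i(x)$, and outputs a point $\hat x$. There is no span restriction and no bound on the query points.

**Theorem 3.** *Let $n\ge4$ and $s\ge1$ be integers, and let $\delta\in(0,1/2)$. In every sufficiently large dimension, the following hold for each algorithm that makes at most $ns$ queries.*

*(a) For any $L,R>0$, some problem satisfying Assumption 1 has, with probability greater than $\delta$,*

$$f(\hat x)-f(x_*)\ge\frac{cLR^2}{M_{s,\delta}\,s^2}.$$

*(b) For a given $\kappa\ge2$, on which the required dimension may also depend, some problem satisfying Assumptions 1 and 2 has $\Delta_0>0$ and, with probability greater than $\delta$,*

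$$f(\hat x)-f(x_*)\ge\frac{\Delta_0}{4\kappa}\left(1+\sqrt{M_{s,\delta}/\kappa}\right)^{-Cs}.$$

Part (a) matches Theorem 1(b). It implies that any budget $N\ge n$ sufficient for accuracy $\epsilon$ and confidence $1-\delta$ satisfies

$$N\ge c\min\left\{n\sqrt K,\ \sqrt{nK}+(n^2K\ell)^{1/3}\right\}.$$

Part (b) matches the exponent of Theorem 2 up to a constant.

The construction uses Nesterov's chain [15], with random directions and tolerances as in [10]. We hide each link of the chain in a random set of $b$ components. A larger $b$ makes the chain stiffer but easier to discover, and we choose $b$ according to $\delta$. Set

$$m=\lfloor n/2\rfloor,\qquad T=16s,\qquad b=\max\left\{1,\ \min\left\{\left\lceil\frac m4\right\rceil,\left\lfloor\frac{\ell}{2T}\right\rfloor\right\}\right\},\qquad\beta=\frac bn.$$

Then $b\ge c\min\{n,1+\ell/s\}$, that is, $\beta\ge c/M_{s,\delta}$.

Fix two disjoint groups of $m$ indices. For $k=1,\dots,T$, independently draw a uniform $b$-subset $I_k$, from the first group if $k$ is odd and from the second if $k$ is even. Independently, draw uniformly random orthonormal vectors $e_1,\dots,e_T$.

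Write $\xi_k(x)=\langle e_k,x\rangle$ and $\xi_0(x)=1$. Let $\mathcal B$ be the ball of radius $3\sqrt T$ about $x_0=0$. For a tolerance $\gamma>0$, define

$$P_i=\{x:\ \xi_{k-1}(x)-\xi_k(x)\le\gamma\ \text{ for all }k\text{ with }i\in I_k\},$$

$$f_i(x)=\tfrac12\operatorname{dist}(x,P_i\cap\mathcal B)^2+\tfrac\mu2\|x\|^2.$$

Here $\mu\ge0$, and each $f_i$ is convex and $(1+\mu)$-smooth. All the sets $P_i\cap\mathcal B$ contain $\bar x=\sum_ke_k$.

Within one $P_i$ the constraint normals are orthogonal, because the links have the same parity. Dropping the ball therefore gives

$$f(x)\ge\varphi(x):=\frac\beta2(1-\xi_1-\gamma)_+^2+\frac\beta4\sum_{k=2}^T(\xi_{k-1}-\xi_k-\gamma)_+^2+\frac\mu2\|x\|^2.\tag{11}$$

Equality holds if $\|x-\bar x\|\le2\sqrt T$, since the projection of $x$ onto each $P_i$ then lies in $\mathcal B$.

Let $\hat y$ be the projection of $\hat x$ onto $\mathcal B$. Projection is nonexpansive, so $f(\hat x)\ge f(\hat y)$. The following lemma is proved in Supplement D.

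**Lemma 7.** *If $d$ is sufficiently large in terms of $n,s,\delta,\gamma$, then every algorithm making at most $ns$ queries satisfies $\xi_T(\hat y)\le\gamma/2$ with probability greater than $\delta$. The probability is over both the problem and the algorithm.*

*Proof of Theorem 3.* By averaging, the event of Lemma 7 has probability greater than $\delta$ for some fixed problem. We bound the error on this event.

(a) Take $\mu=0$ and $\gamma=1/(2T)$. Then $L=1$, and $\bar x$ is a minimizer with value $0$ and norm $R=\sqrt T$. By (11) and the Cauchy–Schwarz inequality,

$$f(\hat y)\ge\frac\beta{4T}\big(1-\xi_T(\hat y)-T\gamma\big)_+^2\ge\frac\beta{64T}=\frac{\beta LR^2}{64T^2}.$$

Rescaling gives the claim for all $L$ and $R$.

(b) Take $\mu=1/(\kappa-1)$, so that $(1+\mu)/\mu=\kappa$. Define $\omega>0$ by $\cosh\omega=1+\mu/\beta$, and let

$$t_k=t\cosh\big(\omega(T+\tfrac12-k)\big),\qquad k=0,\dots,T+1,$$

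where $t>0$ is chosen so that $t_0+t_1=2$. These numbers satisfy

$$\tfrac\beta2(2t_k-t_{k-1}-t_{k+1})+\mu t_k=0\quad(1\le k\le T),\qquad t_{T+1}=t_T,\qquad t_0-t_1=2(1-t_1).$$

They also satisfy $t_0\ge1\ge t_1\ge\dots\ge t_T\ge e^{-\omega T}$. Hence, when $\gamma=0$, the point $\sum_{k=1}^Tt_ke_k$ is stationary for $\varphi$ and lies within $\sqrt T$ of $\bar x$.

The minimizer of the strongly convex function $\varphi$ depends continuously on $\gamma$. Its coordinates $\xi_k$ do not depend on $d$ or on the random choices. We can therefore fix $0<\gamma\le\frac12e^{-\omega T}$ so that it lies within $2\sqrt T$ of $\bar x$ and has $\xi_T\ge\frac34e^{-\omega T}$. By the equality case of (11), it is the minimizer $x_*$ of $f$.

Each $P_i\cap\mathcal B$ contains $0$ or $e_1$, so $0<\Delta_0\le f(0)\le1/2$. Strong convexity now gives

$$f(\hat y)-f(x_*)\ge\frac\mu2\left(\tfrac12e^{-\omega T}\right)^2\ge\frac{\Delta_0}{4\kappa}e^{-2\omega T}.$$

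Finally, $\sinh^2(\omega/2)=\mu/(2\beta)\le CM_{s,\delta}/\kappa$ and $e^{\omega/2}\le1+2\sinh(\omega/2)$. Thus $\omega\le C\log(1+\sqrt{M_{s,\delta}/\kappa})$, which proves (b). $\square$

## 7 Conclusion

Verifying each stage gives an accelerated SVRG method whose potential never increases and whose rate is optimal at every confidence level, after a doubly logarithmic number of initial passes. Our lower bounds do not address that initial term, and they require high dimension. We have not optimized the constants or evaluated the method numerically.

# Supplementary Materials

## A Proof of Lemma 2

Unbiasedness is immediate from (5). Put

$$\rho=\|z-u_*\|,\qquad\alpha_i=\|\nabla g_i(y)-\nabla g_i(u_*)\|,\qquad\alpha_i'=\|\nabla g_i(y)-\nabla g_i(z)\|.$$

Then $|\alpha_i-\alpha_i'|\le M\rho\le Mr$ and $\sum_i\alpha_i^2=Mn(r^2-\rho^2)$.

Since $|J|=n/M$, some $j\in J$ has $\alpha_j\le Mr$. For every $i\notin J$, the choice of $J$ gives

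$$\alpha_i\le\alpha_i'+Mr\le\alpha_j'+Mr\le3Mr.$$

Let $\zeta_i=\nabla g_i(u_*)-h_i$, with mean $\bar\zeta$. We have $\|\zeta_i\|=\alpha_i$ for $i\notin J$, and $\|\zeta_i\|\le M\rho$ for $i\in J$. Hence

$$\max_i\|\zeta_i\|\le3Mr,\qquad\frac1n\sum_i\|\zeta_i\|^2\le M(r^2-\rho^2)+\frac\lambda nM^2\rho^2=Mr^2.$$

In particular $\|\bar\zeta\|\le\sqrt M\,r\le Mr$. It follows that $\|\zeta_i-\bar\zeta\|\le4Mr$ and $\mathbb E_i\|\zeta_i-\bar\zeta\|^2\le Mr^2$.

Using $\nabla g(u_*)=z-u_*$, write

$$v_i(u)=\big[\nabla g_i(u)-\nabla g_i(u_*)+u-u_*\big]+(\zeta_i-\bar\zeta).$$

The bracket is a gradient difference of the convex, $2M$-smooth function $g_i+\frac12\|\cdot\|^2$. Its norm is at most $2M\|u-u_*\|$, and by cocoercivity its mean square is at most $2MS(u)$. Both bounds follow. $\square$

## B Analysis of the first pass

We use the following martingale inequality in Euclidean space. Let $\chi_1,\dots,\chi_n$ be martingale differences with $\|\chi_t\|\le H$, and let $W=\sum_t\mathbb E[\|\chi_t\|^2\mid\text{past}]$. Then, for $\tau,V>0$,

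$$\mathbb P\left(\Big\|\sum_t\chi_t\Big\|\ge\tau,\ W\le V\right)\le2\exp\left(-\frac{\tau^2}{2V+2H\tau/3}\right).\tag{12}$$

This is the Bernstein form of Pinelis's inequality [20, Theorem 3.4], applied to the martingale stopped before its predictable variance exceeds $V$. If $H\le CM$, $V\le CnM$ and $\tau\ge cn$, the right side is at most $2e^{-c\lambda}$, since $\lambda=n/M$.

In this section and the next we take $r=1$. This loses no generality: replacing $g_i(u)$ by $g_i(ru)/r^2$ and dividing all points by $r$ preserves $M$-smoothness and the iteration.

*Proof of Lemma 4.* By enlarging $C$, we may assume $\lambda\ge2^{14}$. Put

$$\sigma=\eta M=\frac{64}\lambda\le\frac1{256},\qquad\theta=\frac1{6400\sigma}.$$

Write $d_t=u_t-u_*$, $S_t=S(u_t)$ and $\tilde v_t=v_{i_t}(u_t)$. Let $\mathbb E_t$ denote expectation over $i_t$ given the past. Let $\nu$ be the first $t$ with $\|d_t\|>2$, or $\infty$ if there is none.

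For $t<\nu$, consider the increment

$$X_t=\|d_{t+1}\|^2-\|d_t\|^2=-2\eta\langle\tilde v_t,d_t\rangle+\eta^2\|\tilde v_t\|^2.$$

Lemma 2 gives $|X_t|\le(4+8\sigma)\eta\|\tilde v_t\|\le5\eta\|\tilde v_t\|\le40\sigma$, so $|\theta X_t|\le1$. Since $(1+25\theta)\sigma\le1/128$, it also gives

$$\mathbb E_tX_t+\theta\,\mathbb E_tX_t^2\le-2\eta S_t+(1+25\theta)\eta\sigma(4S_t+2)\le-\eta S_t+\frac1n.$$

Define

$$Z_t=\|d_t\|^2-\|d_0\|^2+\eta\sum_{j<t}S_j-\frac tn.$$

Because $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\theta Z_{\min\{t,\nu\}})$ is a supermartingale starting at $1$. By Ville's inequality and $\|d_0\|\le1$, with probability at least $1-e^{-2\theta}$,

$$\|d_t\|^2+\eta\sum_{j<t}S_j<4\qquad\text{for all }t\le\min\{n,\nu\}.$$

On this event $\nu>n$ and $\bar S\le4/(\eta n)=1/16$. Note that $\theta$ is a constant multiple of $\lambda$.

It remains to bound $\Gamma$. The martingale differences $\chi_t=(\tilde v_t-\nabla G(u_t))\mathbf 1\{t<\nu\}$ have norm at most $16M$. On the event above, $W\le nM(4\bar S+2)\le3nM$. By (12), outside a further event of probability $2e^{-c\lambda}$ we have $\|\sum_t\chi_t\|\le n/10$. Then

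$$\|\Gamma\|=\left\|\frac{u_0-u_n}{64}-\frac1n\sum_{t<n}\chi_t\right\|\le\frac3{64}+\frac1{10}<\frac15.\qquad\square$$

## C Analysis of the second pass

*Proof of Lemma 5.* Condition on a trajectory satisfying (6). The points $w_i$ are then independent, with mean $\bar u$. Put

$$\bar d=\bar u-u_*,\qquad D=\frac1n\sum_{t<n}\langle\nabla g(u_t)-\nabla g(u_*),u_t-u_*\rangle\ge0.$$

Jensen's inequality gives $D+\|\bar d\|^2\le\bar S\le1/16$. By cocoercivity,

$$\frac1n\sum_i\mathbb E\|p_i-\nabla g_i(u_*)\|^2\le MD.\tag{13}$$

We have $\mathbb E\bar p=\frac1n\sum_{t<n}\nabla g(u_t)$, so $\mathbb E\bar p+\bar u-z=\Gamma$. The vectors $p_i-\mathbb Ep_i$ have norm at most $4M$, and their total variance is at most $nM$ by (13). Thus (12) gives $\|\bar p-\mathbb E\bar p\|\le1/10$ with probability at least $1-2e^{-c\lambda}$. This proves the first bound in (7).

For the second bound, monotonicity and smoothness give $0\le Y_i\le2M+16M=18M$. Since $\mathbb Ew_i=\bar u$, we may replace $\nabla g_i(\bar u)$ by $\nabla g_i(u_*)$ inside the following expectation:

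$$\frac1n\sum_i\mathbb E\langle p_i-\nabla g_i(\bar u),w_i-\bar u\rangle=D-\langle\mathbb E\bar p-\nabla g(u_*),\bar d\rangle=D-\langle\Gamma-\bar d,\bar d\rangle.$$

Together with (13), this yields

$$\frac1n\sum_i\mathbb EY_i\le\frac32D+\|\bar d\|^2+\|\Gamma\|\,\|\bar d\|\le\frac3{32}+\frac1{20}=\frac{23}{160}.$$

In particular, $\sum_i\mathbb EY_i^2\le18M\sum_i\mathbb EY_i\le18Mn$. Apply (12) to $Y_i-\mathbb EY_i$ with $\tau=n/160$. With probability at least $1-2e^{-c\lambda}$, we obtain $\frac1n\sum_iY_i\le24/160=3/20$. $\square$

## D Proof of Lemma 7

Fix the random seed of the algorithm; all estimates below are uniform in it. We may assume that it makes exactly $N=ns$ queries. The answer to a query $(i,x)$ is determined by $x$ and its projection onto $P_i\cap\mathcal B$.

**A simulated oracle.** Keep a counter $k$, initially $1$. On a query $(i,x)$, first increase $k$ by one if $k\le T$ and $i\in I_k$. Then answer as if $P_i$ contained only its constraints with index less than $k$.

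Consecutive sets $I_k$ are disjoint. Hence, after the update, constraint $k$ does not belong to the queried component. We analyze the simulated run, extended by dummy queries after the output.

**The counter is slow with probability greater than $\delta$.** Let $q=\lfloor m/2\rfloor\ge n/7$, and condition on $e_1,\dots,e_T$. The history up to the moment when the counter reaches $k$ is determined by $I_1,\dots,I_{k-1}$. So are the next $q$ indices that would be queried if the counter stayed at $k$.

Call $k$ *slow* if $I_k$ avoids these indices, or if the counter never reaches $k$. Given $I_1,\dots,I_{k-1}$, this has probability at least

$$\prod_{j=0}^{b-1}\left(1-\frac q{m-j}\right)\ge3^{-b},$$

because $q\le m/2$ and $j<m/4$. When $b=1$, the probability is at least $1/2$.

If at least $T/2$ values are slow, the counter is still at most $T$ after $N$ queries, since $qT/2\ge N$. We bound the probability of this event in two cases.

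- If $b=1$, the number of slow values dominates a binomial variable with parameters $T$ and $1/2$. The probability is therefore at least $1/2>\delta$.
- If $b\ge2$, then $bT\le\ell/2$. All values are slow with probability at least $3^{-bT}\ge3^{-\ell/2}>\delta$.

In both cases the margin above $\delta$ does not depend on $d$.

**The simulation is faithful.** For $t\le N$, let $k_t$ be the updated counter at query $t$, and let $\pi_t\in\mathcal B$ be the simulated projection. Put $k_{N+1}=k_N$, and let $\pi_{N+1}$ be the projection of the simulated output onto $\mathcal B$.

For each $j\le T$, the vector $\pi_t\mathbf 1\{k_t\le j\}$ is a function of the index sets and $e_1,\dots,e_{j-1}$. Given these, $e_j$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. Therefore

$$\mathbb E\left[\langle e_j,\pi_t\rangle^2\,\mathbf 1\{k_t\le j\}\right]\le\frac{9T}{d-T}.$$

By Markov's inequality and a union bound, except with probability $36(N+1)T^2/(\gamma^2(d-T))$,

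$$|\langle e_j,\pi_t\rangle|\le\gamma/2\qquad\text{for all }t\le N+1\text{ and }k_t\le j\le T.\tag{14}$$

Under (14), each $\pi_t$ with $t\le N$ satisfies every constraint with index greater than $k_t$. Constraint $k_t$ does not belong to the queried component, and that component's earlier constraints were imposed by the simulation. Thus $\pi_t$ lies in the true set $P_i\cap\mathcal B$. Being the projection onto a superset, it is also the true projection, so the real and simulated runs coincide.

If in addition $k_N\le T$, then (14) gives $\xi_T(\hat y)\le\gamma/2$. For sufficiently large $d$, the probability that (14) fails is smaller than the margin found above. This proves the lemma. $\square$
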